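# Arbitrary Dynamics from Fitting Two Bayesian Networks in Turn

Claude

*Autonomous unpublished manuscript*

***Abstract*— The structure of a high-order Boltzmann machine (HOBM) can be obtained by intersecting the hypergraphs of Bayesian networks. Each network has a closed-form maximum likelihood fit, so we ask whether the same networks also provide the weights: we fit one to the data, the other to the result, and repeat. Any positive limit is an HOBM on the intersection hypergraph. We prove that the process converges near any positive distribution that satisfies both networks, but that its global behavior is arbitrary. For every continuous map of a cube into itself there are two networks, with at most two parents per unit, whose successive fits follow the map forever with any prescribed accuracy per step. This happens for an open set of positive data, and the weights stay bounded. With at most one parent per unit the process always converges. It follows that the process can be chaotic and has in general no continuous Lyapunov function, and we also show that it is PSPACE-hard to predict. These phenomena occur even when the two networks are minimal independence maps of the same distribution.**

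***Index Terms*— Alternating projections, Bayesian networks, Boltzmann machines, chaos, independence maps, maximum likelihood.**

## I. Introduction

A probability distribution has in general different Bayesian networks for different orderings of its variables. Albizuri, d'Anjou, Graña, and Larrañaga [1] used this fact to design a high-order Boltzmann machine (HOBM). Each network gives a hypergraph of connections, and the machine needs only the connections common to all of them. The weights are then learned by steepest descent, and the networks play no further part.

However, a Bayesian network is fitted simply by reading off conditional probabilities. This suggests imposing the networks on the data one after another until the result satisfies all of them. A positive limit of this process is a machine on the intersection hypergraph. The purpose of this paper is to find out what the process does.

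Procedures of this kind are known for log-linear models. Rudas [11] starts from the observed table and imposes the conditional independences of an undirected graph cyclically, and Nyman *et al.* [10] do the same with context-specific independences. Speed and Kiiveri [14] analyze a Gaussian version. Iterative Markovian fitting [12] alternates two such fits, and Sokolov and Korotin [13] prove that it converges exponentially on finite spaces. These procedures are dual to iterative proportional fitting [5], and an entropy or a relative entropy is monotone along each of them.

A Bayesian network with nonadjacent parents is not a log-linear model. The distortion caused by a single fit has been studied by Spiegler [15] and by Eliaz, Spiegler, and Weiss [6]. To our knowledge repeated fitting of general networks has not been studied, and no example of nonconvergence from positive data was known.

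Our main result is that two networks with two parents per unit can imitate any continuous dynamical system on a cube, for unlimited time. Results in this spirit exist for replicator dynamics [2] and online gradient descent [4], where a payoff matrix or a stream of examples is supplied throughout. Here the data are used only once. All the tables are positive, so every transfer of information adds noise, and the fits themselves must remove it. The construction owes to von Neumann [16] the general idea of combining many redundant copies with a restoring step.

Section II defines the process and Section III gives two cases of convergence. Section IV describes the restoring step, and Section V builds the networks. The main results are in Section VI and the conclusions in Section VII. Two proofs are deferred to the Appendixes.

## II. Fitting Two Networks in Turn

We consider $N$ binary units with states $\pm1$. A *network* $D$ is a directed acyclic graph on the units. The *family* of $X_i$ consists of $X_i$ and its parents $\mathbf{Pa}_i$. The model $\mathcal M_D$ is the set of positive distributions that are products of conditional probability *tables*, one for each unit given its parents. As in [1], a *Bayesian network of* $P$ is obtained by ordering the units and giving each one a minimal set of predecessors that makes it independent of its other predecessors.

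The hypergraph $L_D$ consists of the nonempty subsets of the families. The HOBM with hypergraph $L$ represents the set $\mathcal E(L)$ of distributions proportional to $\exp\sum_{\lambda\in L}w_\lambda\prod_{i\in\lambda}x_i$. Our hypergraphs are closed under nonempty subsets, so the coding of the states does not affect $\mathcal E(L)$.

The *fit* of $D$ to a positive distribution $P$ is

$$\Phi_DP(x_1,\dots,x_N)=\prod_{i=1}^N P(x_i\mid\mathbf{pa}_i).$$

It is the maximum likelihood fit, since for $Q\in\mathcal M_D$ the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|\Phi_DP)+\sum_i\sum_{\mathbf{pa}_i}P(\mathbf{pa}_i)\,\mathrm{KL}\big(P(\cdot\mid\mathbf{pa}_i)\,\|\,Q(\cdot\mid\mathbf{pa}_i)\big).\tag{1}$$

Let $D_1,D_2$ be networks with models $\mathcal M_1,\mathcal M_2$ and fits $\Phi_1,\Phi_2$, and let $L_\cap=L_{D_1}\cap L_{D_2}$. By [1, Section III],

$$\mathcal M_1\cap\mathcal M_2\subseteq\mathcal E(L_\cap).\tag{2}$$

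Given positive data $P_0$, the *iterates* are

$$P_t=\Phi_1P_{t-1}\quad(t\text{ odd}),\qquad P_t=\Phi_2P_{t-1}\quad(t\text{ even}).$$

They are *uniformly positive* if all their probabilities have a common positive lower bound, or equivalently if their weights $w_\lambda$ are bounded. A unit with the same parents in both networks keeps the same table for all $t\ge1$.

We write $\|\cdot\|$ for the maximum norm and $d_{\rm TV}$ for the total variation distance.

## III. Two Cases of Convergence

A network is *perfect* if the parents of each unit are pairwise adjacent. The orientations of chordal independence maps used in [1, Lemma 8] are perfect. For such networks the standard entropy argument applies, and we recall it for comparison. Let $P^*$ be the distribution learned by the HOBM, that is, the maximum likelihood fit of $\mathcal E(L_\cap)$ to $P_0$.

*Proposition 1:* If both networks are perfect and the iterates are uniformly positive, then $P_t\to P^*$. Both hypotheses hold whenever every unit has at most one parent in each network.

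*Proof:* The fit of a perfect network preserves the marginal of every family. This follows by induction along the ordering, because a nonempty parent set lies in the family of its last member. Hence $\mathrm{KL}(P_t\|P_{t+1})=H(P_{t+1})-H(P_t)$, where $H$ is the entropy, and so $P_{t+1}-P_t\to0$. Every limit point therefore lies in both models, and by (2) in $\mathcal E(L_\cap)$. It also has the marginals of $P_0$ on the connections of $L_\cap$. These are the likelihood equations, whose only solution is $P^*$ [7].

A network with at most one parent per unit is a perfect forest. After its fit, each $P_t(x_v\mid x_u)$ with $u\ne v$ is an average of probabilities $P_{t-1}(x_v\mid x_w)$. Here $w$ is the neighbor of $v$ on the path to $u$, or $w=u$ if there is no path. The least of these conditional probabilities never decreases, which gives uniform positivity. $\square$

For general networks a fit may change the marginals and decrease the entropy. A local result survives, with no assumption on how the two models meet.

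*Theorem 2:* Let $D_1,D_2$ be arbitrary and $P^\circ\in\mathcal M_1\cap\mathcal M_2$. For all $P_0$ near enough to $P^\circ$, the iterates converge to a point of $\mathcal M_1\cap\mathcal M_2$. This point tends to $P^\circ$ as $P_0\to P^\circ$.

The proof is given in Appendix A. Thus, when both networks are correct, fitting them in turn is a consistent estimator of the weights of the HOBM. We now turn to data outside these neighborhoods.

## IV. A Cell That Corrects Its Own Errors

A *cell* consists of three units $R,X,Y$, and we call $R$ its *context*. We write a positive law of the cell as

$$q(r)=\pi_r,\qquad q(x,y\mid r)\propto\exp(h_rx+g_ry+J_r\,rxy).$$

To *drive* $q$ is to replace the law of $Y$ given $R$ by a new positive one:

$$q'(r,x,y)=q(r)\,q'(y\mid r)\,q(x\mid y,r).$$

To *relax* $q'$ is to make $X$ independent of $R$:

$$q''(r,x,y)=q'(r)\,q'(x)\,q'(y\mid x,r).$$

Neither operation changes $\pi_r$ or $J_r$.

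Fix $0<\delta\le10^{-3}$, put $A=1-\delta$, and define

$$\pi^\circ_+=A,\qquad\pi^\circ_-=\delta,\qquad 2J^\circ_+=\operatorname{artanh}A^2+\operatorname{artanh}A,\qquad 2J^\circ_-=\operatorname{artanh}A^2.$$

Given an interval $I$ and a number $\kappa>0$, we say that $q$ is *at rest with phase* $\omega\in\{\pm1\}$ if the following conditions hold.

- (R1) $|\pi_r-\pi_r^\circ|\le\kappa$ and $|J_r-J_r^\circ|\le\kappa$ for $r=\pm1$.
- (R2) $X$ is independent of $R$, and $\omega E_qX\in I$.
- (R3) The *errors* $e_r=q(Y\ne\omega r\mid R=r)$ satisfy $e_+\le9\kappa$ and $e_-\le50\delta\kappa$.

We will drive a cell by nearly exchanging the laws of $Y$ in its two contexts, which reverses the phase. Relaxation then roughly doubles the error in context $+1$ and almost erases it in context $-1$. The first context can thus carry a signal, while the second supplies a clean state for the next exchange.

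*Lemma 3:* There are a closed interval $I\subset[0.9,1)$ with $A^2$ in its interior, and numbers $0<\kappa\le\delta^2$ and $c_0>0$, all depending only on $\delta$, with the following property. Let $q$ be at rest with phase $\omega$. Drive it so that $e'_r=q'(Y=\omega r\mid R=r)$ satisfies

$$e'_+\le4.1\kappa,\qquad e'_-\le10\kappa,\tag{3}$$

and let $q''$ be the relaxation of $q'$. Then:

1) $|E_{q'}[X\mid R=-1]|\le\delta$;
2) $q''$ is at rest with phase $-\omega$;
3) $|q''(R=1,Y=\omega)-2e'_+|\le31\delta\kappa$;
4) $q(x\mid y,r)\ge c_0$ for all $x,y,r$.

*Proof:* Put $m_r=\omega E_q[X\mid Y=\omega r,R=r]$ and $\phi_r(m)=\tanh(2J_r-\operatorname{artanh}m)$. Then $-\omega E_q[X\mid Y=-\omega r,R=r]=\phi_r(m_r)$. By (R2),

$$\omega E_qX=(1-e_r)m_r-e_r\phi_r(m_r),\tag{4}$$

so $m_r$ is within $2e_r\le18\kappa$ of $\omega E_qX\in I$.

Let $a'_r=-\omega E_{q'}[X\mid R=r]$, $a''=-\omega E_{q''}X$, and $e''_r=q''(Y=\omega r\mid R=r)$. The definitions and Bayes' rule give

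$$a'_r=(1-e'_r)\phi_r(m_r)-e'_rm_r,\qquad a''=\sum_r\pi_ra'_r,\qquad \frac{e''_r}{e'_r}=\frac12\sum_{s=\pm1}\frac{(1+sa'')(1-sm_r)}{1+sa'_r}.\tag{5}$$

We first evaluate the right-hand sides at $\pi=\pi^\circ$, $J=J^\circ$, $e'=0$, and $m_+=m_-=a$. Then $a''=\psi(a)$, where $\psi=A\phi_++\delta\phi_-$. For $a=A^2$ we obtain

$$a'_+=A,\qquad a'_-=0,\qquad\psi(A^2)=A^2,\qquad\psi'(A^2)=-\frac{1-A^3}{1-A^4}\in(-1,0).$$

At this point the last expression in (5) equals $(1-A^4)/(1-a_r'^2)$, which is $1+A^2$ for $r=+1$ and $1-A^4$ for $r=-1$. Therefore, if $I$ is a small enough closed interval centered at $A^2$, for all $a\in I$ we have

$$a''\in\operatorname{int}I,\qquad|a'_-|<\delta,\qquad\Big|\frac{e''_+}{e'_+}-2\Big|<3\delta,\qquad\frac{e''_-}{e'_-}<5\delta,\tag{6}$$

the ratios being read from (5).

The expressions (5) are continuous in $(\pi,J,m,e')$ near the compact set just considered. The actual parameters lie within $18\kappa$ of that set. So (6) holds for them once $\kappa$ is small, and $m_r$ and $\phi_r(m_r)$ stay in a compact subset of $(-1,1)$. This proves 1) and 4).

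From (3) and (6) we get $e''_+\le9\kappa$ and $e''_-\le50\delta\kappa$, which proves 2). Finally,

$$|\pi_+e''_+-2e'_+|\le(1-\pi_+)e''_++3\delta e'_+\le18\delta\kappa+13\delta\kappa.\qquad\square$$

## V. Two Networks Built from Cells

Relaxation is the fit of $R\to Y\leftarrow X$. The difficulty is to make a fit exchange two contexts. We give $Y$ a single parent $Z$, and arrange that $Z$ is almost always $R$ in the distribution being fitted, but almost always $-R$ in the result. The unit $Z$ tells these two distributions apart by inspecting other cells, which the same fit relaxes.

### A. The Construction

Let $F:[-1,1]^n\to[-1,1]^n$ be any map. With $\delta$ and $\kappa$ as in Lemma 3, put

$$\gamma=\delta^2\kappa/5,\qquad k=\lceil2n/\gamma^3\rceil.$$

There are two *banks* of cells, numbered 1 and 2. Each bank consists of $n$ *groups* of $k$ cells. For a law $q$ on $\{\pm1\}^3$ define

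$$S(q)=\big|E_q[X\,\mathbf 1_{R=-1}]\big|,\qquad\rho(q)=\operatorname{clip}\Big(\frac{\min_yq(R=1,Y=y)}{2\kappa}-3\Big),$$

where clip denotes the nearest point of $[-1,1]$. A configuration of a bank determines the empirical law $\hat q_i$ of the cells in each group $i$. We say that the bank *looks driven* if $S(\hat q_1)<\delta/2$. Its *reading* is $\hat\xi=(\rho(\hat q_1),\dots,\rho(\hat q_n))$.

Each cell has an additional unit $Z$, its *pointer*, and there are $n$ *outputs* $O_1,\dots,O_n$. They follow two randomized rules.

- *Pointer of a cell in group $i$.* If the other bank looks driven, then $Z=R$. Otherwise $Z=-R$, except that when $R=+1$ we set $Z=+1$ with probability $\kappa(3+F_i(\hat\xi))$, where $\hat\xi$ is the reading of the other bank.
- *Output $O_i$.* It is a random sign with mean $\hat\xi_i$. The reading is that of bank 2 if bank 1 looks driven, and that of bank 1 otherwise.

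Every pointer and every output is the last gate of its own separate *circuit*. A gate is a unit with at most two parents, chosen among the inputs of the rule and the earlier gates. Gates without parents supply random bits. The *error* of a circuit is the largest difference, over all inputs, between its probability of giving $+1$ and the probability prescribed by the rule.

Error less than $\gamma$ can be achieved with positive tables. We approximate the prescribed probabilities within $\gamma/4$ by dyadic rationals and realize these by a Boolean circuit fed with fair coins. If it has $m$ gates, we let each one fail with probability at most $\gamma/(4m)$.

The contexts have no parents, and the gates have the same parents in both networks. In $D_j$ we call bank $j$ the *upper* bank and the other one the *lower* bank. The remaining arrows are

$$R\to Y\leftarrow X\ \text{ in each upper cell},\qquad Z\to Y\to X\leftarrow R\ \text{ in each lower cell}.$$

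Every unit has at most two parents. The graph is acyclic, as the following ordering shows: upper cells, lower contexts, lower pointer circuits, lower units $Y$, lower units $X$, upper pointer circuits, output circuits.

### B. The Effect of One Fit

We say that $P\in\mathcal M_j$ is *$j$-running* if the following conditions hold.

- (C1) Every circuit has error at most $\gamma$.
- (C2) The laws of the upper cells are at rest, with a common phase.
- (C3) Each lower cell has a *reference* law $q$ at rest, and these references have a common phase. The tables of its units $R$ and $X$ are $q(r)$ and $q(x\mid y,r)$, and $|P(y\mid Z=z)-q(y\mid R=z)|\le4\gamma/\delta$ for all $y,z$.

Different cells may have different laws. The *value* $\xi(P)$ has coordinates $\rho(\bar q_i)$, where $\bar q_i$ is the average of the laws in group $i$ of the upper bank. We also write $o(P)=(E_PO_1,\dots,E_PO_n)$.

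*Proposition 4:* Let $P$ be $j$-running with value $\xi$, and put $\Omega=\sup\{\|F(\zeta)-F(\xi)\|:\|\zeta-\xi\|\le\delta\}$. Then:

1) with $P$-probability at least $1-2\gamma$, the lower bank looks driven and the upper bank does not;
2) $\|o(P)-\xi\|\le2\delta$;
3) $Q=\Phi_{3-j}P$ is $(3-j)$-running, and $\|\xi(Q)-F(\xi)\|\le\Omega+67\delta$.

The proof is given in Appendix B.

## VI. Arbitrary Dynamics

### A. Following a Continuous Map

We write $o_t=o(P_t)$. Every single unit is a connection of $L_\cap$, and for perfect networks the vector $o_t$ would be constant.

*Theorem 5:* Let $F:[-1,1]^n\to[-1,1]^n$ be continuous and $0<\varepsilon<1$. There are networks $D_1,D_2$ with at most two parents per unit, units $O_1,\dots,O_n$, and positive distributions $P^\xi$ depending continuously on $\xi\in[-1,1]^n$, with the following property. For each $\xi$ and all data $P_0$ in a neighborhood of $P^\xi$:

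1) $\|o_1-\xi\|<\varepsilon$, and $\|o_{t+1}-F(o_t)\|<\varepsilon$ for all $t\ge1$;
2) $d_{\rm TV}(P_t,P_{t+1})>1-\varepsilon$ for all $t\ge1$;
3) the iterates are uniformly positive.

*Proof:* Let $\mu$ be the modulus of continuity of $F$. Choose $\delta\le10^{-3}$ with $69\delta+2\mu(2\delta)<\varepsilon$, and take the networks of Section V.

A positive $2\times2$ table is determined continuously by its margins and its odds ratio, and these may be chosen freely. So for each $i$ there is a cell law $q_i$ of phase $+1$, with $X$ independent of $R$, such that

$$\pi=\pi^\circ,\qquad J=J^\circ,\qquad EX=A^2,\qquad e_+=2\kappa(3+\xi_i)/A,\qquad e_-=\delta\kappa.$$

Define $P^\xi\in\mathcal M_1$ as follows. The upper cells of group $i$ have law $q_i$. The lower cells have tables $q_i(r)$, $q_i(x\mid y,r)$, and $P^\xi(y\mid Z=z)=q_i(y\mid R=z)$. The circuits have fixed positive tables with error less than $\gamma$. This distribution is 1-running with value $\xi$, and all the inequalities involved are strict.

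If $P_0$ is near $P^\xi$, then $P_1\in\mathcal M_1$ has nearby tables, so (C1) and (C2) persist. For (C3) we keep $\omega E_qX=A^2$ and solve (4) for $e_r$. The solution depends continuously on the tables, since $J_r\neq0$ implies $m_r+\phi_r(m_r)\ne0$. It therefore defines a reference law at rest near $q_i$. Thus, in a small enough neighborhood, $P_1$ is 1-running with value within $\delta$ of $\xi$.

By Proposition 4 all later iterates are running. We have $\|o_1-\xi\|\le3\delta$ and

$$\|o_{t+1}-F(o_t)\|\le2\delta+\big(\mu(\delta)+67\delta\big)+\mu(2\delta)<\varepsilon.$$

The probability that bank 1 looks driven is alternately at most $2\gamma$ and at least $1-2\gamma$. This proves 2).

For 3) it suffices to bound all the tables below. Those of the gates and contexts do not change. In particular, every pointer takes each value with probability at least some fixed $\nu>0$, whatever its inputs. In a lower cell, each value of $Y$ has probability at least $1/2$ given one of the two values of $Z$. By Lemma 3, the law $q'$ of this cell is therefore at least $(\delta-\kappa)\nu c_0/2$ everywhere, and its relaxation is at least $c_0q'$.

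So all cell laws are bounded below for $t\ge2$, and hence so are the tables computed from them. The only other tables used by the next fit are $P_t(y\mid z)$ in the upper cells, and these are at least $P_t(y,z)\ge\nu P_t(y)$. $\square$

By Proposition 1, the bound of two parents cannot be lowered. The neighborhoods are taken in the whole probability simplex, so they contain frequency distributions of finite samples.

### B. Chaos and Complexity

We first show that no continuous function can play the role that entropy has in Proposition 1.

*Corollary 6:* For the networks of Theorem 5, no continuous function $V$ on the positive distributions satisfies $V(\Phi_jP)>V(P)$ whenever $\Phi_jP\ne P$.

*Proof:* The iterates of Theorem 5 lie in a compact set, so $V(P_t)$ would increase to a finite limit. A limit point $P$ of the even iterates would satisfy $V(\Phi_1P)=V(P)$, and hence $\Phi_1P=P$. This contradicts part 2) of the theorem. $\square$

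*Corollary 7:* There are two fixed networks and a unit $O$ such that, for every infinite sequence of signs $s_1,s_2,\dots$, some positive data give $P_t(O=s_t)\ge3/4$ for all $t\ge1$.

*Proof:* Apply Theorem 5 with $n=1$, $\varepsilon=1/8$, and a continuous $F$ with $F(\pm1/2)=-1$ and $F(\pm3/4)=1$. For $P_0=P^\xi$, each $o_t$ is a continuous function of $\xi$. Put $K_1=[-1,1]$, so that $o_1(K_1)\supseteq[-3/4,3/4]$.

Suppose that $K_t$ is a closed interval with $o_t(K_t)\supseteq[-3/4,3/4]$. Choose a closed subinterval $K_{t+1}$ that $o_t$ maps onto the interval with ends $s_t/2$ and $3s_t/4$. On $K_{t+1}$ the function $o_{t+1}$ takes a value below $-7/8$ and a value above $7/8$, so the induction continues. Any $\xi\in\bigcap_tK_t$ gives $s_to_t\ge1/2$ for all $t$. $\square$

*Theorem 8:* Suppose we are given two networks with at most two parents per unit, a distribution $P_0\in\mathcal M_1$ specified by rational tables, and a unit $O$. It is PSPACE-hard to distinguish the case where $P_t(O=1)>0.9$ for some $t\ge1$ from the case where $P_t(O=1)<0.1$ for all $t\ge1$.

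*Proof:* Given a Boolean circuit $f:\{\pm1\}^n\to\{\pm1\}^n$ and an input $\zeta$, it is PSPACE-hard to decide whether some iterate of $\zeta$ has first coordinate $+1$. Indeed, $f$ can be the transition function of a polynomial-space machine, with acceptance recorded in that coordinate.

Apply Section V with $\delta=10^{-3}$ and $F(\xi)=f(\operatorname{sgn}\xi)$, where $\operatorname{sgn}0=1$. Then $\kappa$ and $\gamma$ are constants, which we may take rational, and $k=O(n)$. The rules have circuits of polynomial size.

We start from $P^\zeta$, with the finitely many kinds of cell tables replaced once and for all by nearby rational ones. As in the proof of Theorem 5, $P_1=P_0$ is running with value within $\delta$ of $\zeta$. Proposition 4 then applies at every step with $\Omega=0$. It gives $\|o_t-f^{t-1}(\zeta)\|\le69\delta$ for all $t\ge1$, and we take $O=O_1$. $\square$

### C. Bayesian Networks of a Single Distribution

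In [1] the networks come from different orderings of one distribution. This restriction does not tame the process, because it can be met by adding noisy parity units like those in the example of [1].

*Proposition 9:* For any networks $D_1,D_2$ on $N$ units there is a positive distribution on $3N$ units with two Bayesian networks $D'_1,D'_2$ such that

$$\Phi_{D'_j}(P\otimes U)=(\Phi_{D_j}P)\otimes U$$

for all positive $P$, where $U$ is uniform on the new units. The maximum number of parents increases by one.

*Proof:* Let $\chi_{ji}(\mathbf x)$ be the product of the states in the family of $X_i$ in $D_j$. Add units $W_{ji}$, put $p(1)=0.9$ and $p(-1)=0.1$, and consider the distribution

$$2^{-N}\prod_ip\big(w_{1i}\chi_{1i}(\mathbf x)\big)\prod_ip\big(w_{2i}\chi_{2i}(\mathbf x)\big).$$

To obtain $D_j'$, order first the units $W_{ji}$, then the original units consistently with $D_j$, and then the remaining new units.

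The expression above is the chain rule for this ordering. The factor $2^{-N}$ is the law of the first units. The factor indexed by $(j,i)$ is the table of $X_i$ given $W_{ji}$ and its parents in $D_j$. The factor indexed by $(3-j,i)$ is the table of $W_{3-j,i}$ given the corresponding family. Each factor depends on all its arguments, so these parent sets are minimal.

Under $P\otimes U$ the new units are independent of each other and of the old ones, which gives the formula for the fit. $\square$

Consequently, the results of this section hold for two Bayesian networks of one positive distribution, with at most three parents per unit. In Theorem 5 the data are then $P_0\otimes U$, and the neighborhood refers to the factor $P_0$.

## VII. Conclusion

We have asked whether the Bayesian networks that determine the structure of an HOBM can also determine its weights by being fitted in turn. For two networks the answer is affirmative near every positive distribution that satisfies both. It is also affirmative for all positive data when each unit has at most one parent. With two parents per unit there is no global guarantee: the fits can follow any continuous map with bounded weights, spell any sequence of signs, and carry out any polynomial-space computation.

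Some questions remain. Our networks are very large, and we do not know the least number of units for which convergence fails. We have not determined whether Theorem 2 extends to three or more networks. Finally, Theorem 8 concerns the prediction of a marginal, and the complexity of deciding convergence itself is open.

## Appendix A: Local Convergence

We prove Theorem 2. The method is the Łojasiewicz argument for alternating projections [3], [9], with an additional estimate for the asymmetry of the divergence. We use the gradient inequality [8]: if $f$ is real analytic near a point where it vanishes, then $|f|^\theta\le C\|\nabla f\|$ near that point, for some $C$ and some $0<\theta<1$.

*Proof:* The letters $c,C$ denote positive constants valid in a small neighborhood $\mathcal N$ of $P^\circ$. The tables are analytic coordinates on $\mathcal M_j$, and distances between tables are comparable to distances between distributions. By (1), for $P$ and $Q\in\mathcal M_j$ near $P^\circ$,

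$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|\Phi_jP)\ge c\|Q-\Phi_jP\|^2,\qquad\|\nabla_Q\mathrm{KL}(P\|Q)\|\le C\|Q-\Phi_jP\|,\tag{7}$$

where the gradient is taken in the tables of $Q$.

Let $f(P,Q)=\frac12\mathrm{KL}(P\|Q)+\frac12\mathrm{KL}(Q\|P)$. This function is symmetric, analytic, and comparable to $\|P-Q\|^2$. Moreover,

$$f(P,Q)-\mathrm{KL}(P\|Q)=\sum_{\mathbf x}\Big[\frac{P(\mathbf x)+Q(\mathbf x)}2\ln\frac{Q(\mathbf x)}{P(\mathbf x)}-Q(\mathbf x)+P(\mathbf x)\Big].\tag{8}$$

Each summand vanishes to third order on the diagonal, so the gradient of (8) has norm at most $C\|P-Q\|^2$.

For $t\ge2$ put $f_t=f(P_{t-1},P_t)$ and $s_t=\|P_{t+1}-P_{t-1}\|$, and suppose that $P_{t-1},P_t\in\mathcal N$. The fit that sends $P_t$ to $P_{t+1}$ is Lipschitz and fixes $P_{t-1}$. Hence $s_t\le C\|P_t-P_{t-1}\|$. Comparing $f(P_t,P_{t-1})$ with $f(P_t,P_{t+1})$ by (7) and (8), we obtain

$$f_t-f_{t+1}\ge cs_t^2-Cf_ts_t.\tag{9}$$

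Now regard $f$ as a function on $\mathcal M_1\times\mathcal M_2$, and consider its gradient at the pair formed by $P_{t-1}$ and $P_t$. Since $P_t$ minimizes $\mathrm{KL}(P_{t-1}\|\cdot)$ in its model, the derivative in $P_t$ is at most $Cf_t$. By (7) and (8), the derivative in $P_{t-1}$ is at most $C(s_t+f_t)$. The gradient inequality gives $f_t^\theta\le C(s_t+f_t)$.

As $\theta<1$, we can shrink $\mathcal N$ so that this implies $f_t^\theta\le Cs_t$, and so that the last term of (9) is at most half the preceding one. Then $f_t-f_{t+1}\ge cs_tf_t^\theta$. If $f_t=0$ the iterates are stationary. Otherwise concavity yields

$$s_t\le C\big(f_t^{1-\theta}-f_{t+1}^{1-\theta}\big).$$

Thus $\sum s_t\le Cf_2^{1-\theta}$ for as long as the iterates stay in $\mathcal N$. As $P_0\to P^\circ$ we have $P_1,P_2\to P^\circ$ and $f_2\to0$. By induction, for $P_0$ close enough the iterates never leave any prescribed neighborhood of $P^\circ$. The odd and the even iterates converge because $\sum s_t<\infty$, and their limits agree because $f_t^\theta\le Cs_t\to0$. $\square$

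## Appendix B: One Fit of a Running Distribution

We prove Proposition 4. We will use a sampling estimate twice. If the cells of a bank are independent, and group $i$ has average law $\bar q_i$, then the variances of the eight entries of $\hat q_i$ sum to at most $1/k$. Hence $E\,d_{\rm TV}(\hat q_i,\bar q_i)^2\le2/k$, and by the choice of $k$,

$$\Pr\big[d_{\rm TV}(\hat q_i,\bar q_i)\le\gamma\text{ for all }i\big]\ge1-\gamma.\tag{10}$$

On this event, $S(\hat q_i)$ is within $2\gamma$ of $S(\bar q_i)$, and $\rho(\hat q_i)$ is within $\gamma/(2\kappa)\le\delta$ of $\rho(\bar q_i)$.

*Proof:* We follow the ordering of $D_j$.

*The upper bank.* Its cells are independent under $P$. Call its configuration $\mathbf v$ *good* if the event in (10) holds. By (C2), $S(\bar q_1)\ge0.9(\delta-\kappa)\ge0.8\delta$. So a good configuration does not look driven, and its reading satisfies $\|\hat\xi-\xi\|\le\delta$.

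*The lower bank.* Let $\omega$ be the phase of the references. Given $\mathbf v$, the lower cells are independent, because their circuits are separate. Consider a cell in group $i$, with reference $q$ and errors $e_r$. Its context is independent of $\mathbf v$, so its conditional law is obtained by driving $q$, with

$$e_r^{\mathbf v}=P(Y=\omega r\mid R=r,\mathbf v).$$

Let $\mathbf v$ be good and put $u=\kappa(3+F_i(\hat\xi))\le4\kappa$. If the circuit were exact and $P(y\mid Z=z)$ were equal to $q(y\mid R=z)$, we would have

$$e^{\mathbf v}_-=e_+,\qquad e^{\mathbf v}_+=(1-u)e_-+u(1-e_+).$$

By (R3) the first quantity is at most $9\kappa$. The second lies between $u-36\kappa^2$ and $u+50\delta\kappa$, and so within $50\delta\kappa$ of $u$. By (C1) and (C3), the true values differ from these by at most $\gamma+4\gamma/\delta$.

The unconditional law $q'$ of the cell is also obtained by driving $q$, with $e'_r=E_P\,e_r^{\mathbf v}$. Configurations that are not good contribute a further error of at most $\gamma$. Since $2\gamma+4\gamma/\delta\le\delta\kappa$, condition (3) holds for $e'$, and for $e^{\mathbf v}$ whenever $\mathbf v$ is good. Moreover,

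$$\big|e'_+-\kappa(3+F_i(\xi))\big|\le\kappa\Omega+51\delta\kappa.\tag{11}$$

*Statements 1) and 2).* For good $\mathbf v$, part 1) of Lemma 3 shows that the average conditional law of the first lower group has $S\le\delta(\delta+\kappa)$. By (10), the lower bank looks driven with conditional probability at least $1-\gamma$. So, with probability at least $1-2\gamma$, the configuration $\mathbf v$ is good and the lower bank looks driven. This proves 1).

On the same event the output rule uses the reading of the upper bank. Allowing for the circuit error, $\|o(P)-\xi\|\le\delta+6\gamma\le2\delta$. This proves 2).

*The fit.* The tables of the gates do not change, so $Q$ satisfies (C1).

Each lower cell becomes an upper cell, and its law under $Q$ is the relaxation $q''$ of $q'$. By Lemma 3 it is at rest with phase $-\omega$, which gives (C2). By the same lemma and (11),

$$\big|q''(R=1,Y=\omega)-2\kappa(3+F_i(\xi))\big|\le2\kappa\Omega+133\delta\kappa.$$

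We average over the group and divide by $2\kappa$. The minimum in the definition of $\rho$ is attained at $y=\omega$, so $\|\xi(Q)-F(\xi)\|\le\Omega+67\delta$.

Each upper cell becomes a lower cell, and we take as its reference its law $q$ under $P$. The new tables of $R$ and $X$ are then as required. The new table of $Y$ is $P(y\mid Z=z)$. By 1) and (C1), $P(Z\ne R)\le3\gamma$ in this cell. Putting $b=P(y\mid Z=z)$, we have

$$\pi_z\,\big|q(y\mid R=z)-b\big|=\big|E_P\big[(\mathbf 1_{Y=y}-b)(\mathbf 1_{R=z}-\mathbf 1_{Z=z})\big]\big|\le3\gamma.$$

Since $\pi_z\ge\delta-\kappa\ge3\delta/4$, this gives (C3). $\square$
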